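# Envelope Sketch for Element-wise Function of Low-Rank Matrix

Claude

*Autonomous unpublished manuscript*

## Abstract

Let $F$ be obtained by applying a scalar function $f$ to every entry of $UV^\top$, where $U,V\in\mathbb R^{n\times d}$. The polynomial tensor sketch of Han, Avron and Shin aims at squared error $\delta\|F\|_F^2$, and its bound requires time $\Omega(n/\delta)$. We compute a rank-$k$ approximation whose expected squared error is at most $1+\varepsilon$ times the optimum plus $\delta\|F\|_F^2$. The time is $n+1/\delta$, up to logarithms and factors polynomial in $d,k,1/\varepsilon$, so nearly linear time already gives $\delta=1/n$. The function may be non-smooth and the entries unbounded. Among piecewise monotone, locally Hölder functions, the result covers all those that satisfy a doubling condition. Under the Orthogonal Vectors Hypothesis, every other function in this class needs almost quadratic time even for constant $\delta$, and the term $1/\delta$ is necessary whenever $f$ has a kink.

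## 1. Introduction

Given $U,V\in\mathbb R^{n\times d}$ with $d\ll n$ and a scalar function $f$, consider
$$F=f^{\odot}(UV^\top),\qquad F_{ij}=f(\langle u_i,v_j\rangle).$$
We want a factored matrix $\Gamma\approx F$ of rank at most $k$, in time close to linear in $n$. The smallest possible value of $\|F-\Gamma\|_F^2$ is denoted by $\mathrm{OPT}_k$. Kernel matrices, the matrices in Sinkhorn iterations and the activations of a neural network layer all have this form.

Han, Avron and Shin (2020) proposed Poly-TensorSketch for general $f$. It sketches each monomial of a degree-$r$ polynomial into $m$ dimensions, at a cost of at least $nm$. Their main result (Theorem 5) is the multiplicative bound
$$\mathbf E\|F-\Gamma\|_F^2\le \frac{2}{1+m\sigma^2/(rC)}\,\|F\|_F^2. \tag{1.1}$$
Here $\sigma$ is the least singular value of the Vandermonde matrix of the entries of $UV^\top$, and $C\ge5\|U\|_F^2\|V\|_F^2$ can grow exponentially with $r$.

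This bound has two limitations. First, its factor depends on the data and is never below $1/m$, because $\sigma^2\le\|UV^\top\|_F^2\le C/5$. Second, as printed it omits an approximation term. For $f(x)=x^2$, $r=1$ and $U=V=(1,2)^\top$, the output is an affine function of the entries $1,2,2,4$. Its error stays bounded away from zero, although the right side of (1.1) vanishes as $m\to\infty$. Any valid bound must allow for $\mathrm{OPT}_k$, so we aim for
$$\mathbf E\|F-\Gamma\|_F^2\le(1+\varepsilon)\,\mathrm{OPT}_k+\delta\|F\|_F^2. \tag{1.2}$$

Later tensor sketches improve the dependence on the degree (Ahle et al., 2020; Sharma et al., 2026), but their variance still decays as $1/m$. Purely relative error is achievable for positive semidefinite matrices (Musco & Woodruff, 2017) and for $f(x)=x^p$ in time $n\cdot\mathrm{poly}(d^p,k,1/\varepsilon)$ (Sarlos et al., 2023). The latter paper also shows that relative error conditionally needs almost quadratic time for $|x|$ and $\log(1+|x|)$. An additive term is therefore unavoidable for general $f$.

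Additive error is usually obtained by length-squared sampling (Frieze et al., 2004), which reads at least $n/\delta$ entries to produce explicit factors. For even functions that increase with $|x|$ at most polynomially, the required row norms can be estimated from known coresets (Musco et al., 2022; Jambulapati et al., 2024). Chepurko et al. (2022) separate the dimension from the accuracy. They assume a sampling data structure built from all entries, and their overhead is at least quadratic in a ratio that plays the role of $1/\delta$.

Our contributions are as follows, with logarithms and polynomial factors in $d,k,1/\varepsilon$ suppressed.

- **Time $n+1/\delta$.** We achieve (1.2) in this time for every piecewise monotone, locally Hölder, doubling function (Theorem 7). With time $nm$, the factor in front of $\|F\|_F^2$ drops from at least $1/m$ to $1/(nm)$, and $\sigma$ and $C$ disappear. Examples on the whole line are $|x|^p$, $\log(1+|x|)$, $\tanh$ and leaky ReLU.
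- **Arbitrary functions.** For every bounded $f$, the same time gives additive error $\delta n^2\sup|f|^2$ (Proposition 3).
- **Optimality.** Conditionally, neither the doubling assumption nor the exponent of $1/\delta$ can be improved (Theorem 9).

The method has two parts. The first searches for useful rows by testing single entries of the current residual, and reads a row only after one of its entries is accepted. Higher accuracy then costs more tests, while the number of full rows grows only logarithmically. This builds on the adaptive sampling of Deshpande et al. (2006). Rejection sampling has been used for positive semidefinite matrices by Epperly et al. (2024) and Bhattacharjee et al. (2026).

The second part supplies the proposal distribution for these tests. It is an entrywise upper bound on $F_{ij}^2$ whose total mass is not much larger than $\|F\|_F^2$. Its construction adapts the passage from $\ell_\infty$ coresets to sensitivities of Varadarajan and Xiao (2012), together with a sampling argument of Clarkson (1995) and Cohen et al. (2015).

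## 2. Preliminaries

We write $\|\cdot\|$ for the Euclidean and Frobenius norms. The $i$-th row of $M$ is $M_i$, its $j$-th column is $M_{:j}$, and its rank-$k$ truncated SVD is $[M]_k$. Real arithmetic, random draws and evaluations of $f$ have unit cost, and the SVD of an $n\times\ell$ matrix costs $O(n\ell^2)$. Throughout, $1\le k\le n$ and $\varepsilon,\delta\in(0,1]$.

Let $P$ be the orthogonal projection onto a subspace $\mathcal L\subseteq\mathbb R^n$. If the rows of $M$ lie in $\mathcal L$, then
$$\|F-M\|^2=\|F-FP\|^2+\|FP-M\|^2. \tag{2.1}$$
Hence $[FP]_k$ is the best rank-$k$ approximation of $F$ with rows in $\mathcal L$.

We use the following result on barycentric spanners.

**Theorem 1 (Awerbuch & Kleinberg, 2008).** *Given $n$ vectors in $\mathbb R^D$, one can select among them, in time $n\cdot\mathrm{poly}(D)$, a basis of their span in which every given vector has coefficients in $[-2,2]$.*

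The Orthogonal Vectors problem asks whether $\langle a_i,b_j\rangle=0$ for some pair among given $a_1,\dots,a_N,b_1,\dots,b_N\in\{0,1\}^{d_0}$. The *Orthogonal Vectors Hypothesis* (OVH) states that for every $c>0$ there is $C$ such that no randomized $O(N^{2-c})$-time algorithm solves it for $d_0=\lceil C\log N\rceil$. In the usual word model it follows from the randomized Strong Exponential Time Hypothesis (Williams, 2005). For the lower bounds, we read OVH in the machine model of the algorithm being ruled out.

## 3. Linear-time Approximation with Polynomially Small Error

Section 3.1 turns an entrywise upper bound on $F$ into a low-rank approximation. Section 3.2 constructs an upper bound that is tight enough to give (1.2).

### 3.1 EnvelopeSketch Transform

**Definition 2.** An *envelope of width $w$* for $F$ is a matrix $W$, given as a sum of $w$ outer products of non-negative vectors, such that $F_{ij}^2\le W_{ij}$ for all $i,j$. Its *mass* is $Z=\sum_{i,j}W_{ij}$.

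After $O(nw)$ preprocessing, an entry of $W$ can be evaluated in $O(w)$ time. A pair $(i,j)$ can be drawn with probability $W_{ij}/Z$ within the same time: choose one outer product, then choose $i$ and $j$ independently from alias tables.

A matrix $\Gamma$ with SVD $\sum_{l\le k}\sigma_lx_ly_l^\top$ has, by Cauchy–Schwarz, the envelope
$$W(\Gamma)_{ij}=k\sum_{l\le k}\sigma_l^2(x_l)_i^2(y_l)_j^2,\qquad\text{of mass }k\|\Gamma\|^2. \tag{3.1}$$

**Algorithm 1** EnvelopeSketch

1. **Input:** $U,V,f,k,\varepsilon,\delta$ and an envelope $W$.
2. Set $\eta=\varepsilon/8$, $s=\lceil10k/\eta\rceil$, $b=\lceil8(k+s)/\eta^2\rceil$, $T=\max(ks,\lceil96k^2/\delta\rceil)$ and $\Gamma=0$.
3. Repeat $\lceil\log_2(2/\delta)\rceil$ times, with $R=F-\Gamma$ kept implicit:
   - (a) Let $W'=2W+2W(\Gamma)$. Draw $T$ independent pairs $(i,j)$ with probability proportional to $W'_{ij}$. Accept each with probability $R_{ij}^2/W'_{ij}$.
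   - (b) Compute the rows $F_i$ of the first $s$ accepted pairs, or of all of them if there are fewer. Let $Q\in\mathbb R^{n\times\ell}$ be an orthonormal basis for the span of these rows and the rows of $\Gamma$. If $\ell=0$, end the round.
   - (c) Draw $j_1,\dots,j_b$ independently with probabilities $\pi_j=\|Q_j\|^2/\ell$. Set $Y=\frac1b\sum_{t\le b}R_{:j_t}Q_{j_t}/\pi_{j_t}$.
   - (d) Update $\Gamma\leftarrow[\Gamma Q+Y]_k\,Q^\top$.
4. **Output:** $\Gamma$, in factored form.

**Proposition 3.** *For any $f,U,V$ and any envelope of width $w$ and mass $Z$, Algorithm 1 returns $\Gamma$ of rank at most $k$ such that*
$$\mathbf E\|F-\Gamma\|^2\le(1+\varepsilon)\,\mathrm{OPT}_k+\delta Z.$$
*Its running time is*
$$O\!\left(k\Big(d+w+\frac k\varepsilon\Big)\Big(\frac n{\varepsilon^3}+\frac k\delta\Big)\log\frac2\delta\right).$$

Section A.1 contains the proof. The proposition needs no regularity of $f$, and several envelopes are immediate.

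- If $|f|\le M$ on the entries, the constant envelope has mass $n^2M^2$.
- If $|f(x)|\le|x|$, as for ReLU, then (3.1) applied to $UV^\top$ has mass $d\|UV^\top\|^2$.
- If $f$ is the exponential or the sigmoid and the entries lie in a known interval of length $B$, the constant envelope has mass at most $e^{2B}\|F\|^2$. Thus (1.2) costs $n+e^{2B}/\delta$, and the exponential factor does not multiply $n$.

### 3.2 Multiplicative Error via Doubling

The mass of these simple envelopes can exceed $\|F\|^2$ by an arbitrary factor. We now identify the functions for which this loss can always be avoided. Fix a closed interval $I$, possibly $\mathbb R$, that contains the entries of $UV^\top$.

**Definition 4.** A function $f:I\to\mathbb R$ is *admissible* if it is locally Hölder continuous and $I$ is a finite union of intervals on which $f$ is monotone. It is *doubling* if there is $\kappa\ge2$ such that
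$$|f(x)|\le\kappa\max_J|f|$$
for every compact interval $J\subseteq I$ of length $|J|>0$ and every $x\in I$ with $\mathrm{dist}(x,J)\le|J|$.

Polynomials are doubling: rescale $J$ to $[-1,1]$ and use equivalence of norms. The property survives changing $|f|$ by bounded factors. It also passes from $f$ to $h(|f|)$ if $h\ge0$ is non-decreasing and $h(2t)=O(h(t))$ uniformly in $t$.

Consequently $|x|^p$ for $p>0$, $\log(1+|x|)$, $\tanh$, the Huber function and leaky ReLU are doubling on $\mathbb R$. On a compact $I$, every analytic function is doubling, since its absolute value is within constant factors of that of a polynomial. In contrast, ReLU, $\exp$, the sigmoid and $1/(1+x^2)$ are not doubling on $\mathbb R$, because they tend to zero at $-\infty$.

The next lemma shows that polynomials of fixed degree control the *size* of a doubling function, even when they approximate it badly.

**Lemma 5.** *Let $f$ be admissible and doubling. There are $q,C_f,\alpha$, depending only on $f$ and $I$, with the following property. Let $\Lambda\ge1$, let $X\subset I$ be finite and non-empty, and let $x\in I$ satisfy $|p(x)|\le\Lambda\max_X|p|$ for all polynomials $p$ of degree at most $q$. Then*
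$$|f(x)|\le C_f\Lambda^{\alpha+1}\max_X|f|.$$
*If $f$ has at most one zero, one can take $q=1$.*

See Section A.2 for the proof. Let $\psi_j\in\mathbb R^D$, with $D=\binom{d+q}{q}$, list the monomials of degree at most $q$ in $v_j$. If $\psi_j$ is a combination of a few other $\psi_l$ with small coefficients, the lemma bounds column $j$ of $F$ by those columns, in every row at once. Algorithm 2 uses this at geometrically decreasing sampling rates.

**Algorithm 2** Envelope via spanners

1. **Input:** $U,V,f$. Set $L=\lceil\log_2n\rceil$ and $K=C_f(2D^2)^{\alpha+1}$.
2. For $t=0,\dots,L$, independently:
   - (a) Form $J_t\subseteq[n]$ by keeping each index independently with probability $2^{-t}$.
   - (b) Let $S_t\subseteq J_t$ index the basis of Theorem 1 for $\{\psi_j:j\in J_t\}$.
   - (c) Call $j\in[n]$ *covered at level $t$* if $\psi_j$ is a combination of this basis with coefficients in $[-2D,2D]$.
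3. Let $t(j)$ be the highest level at which $j$ is covered. Every index is covered at level $0$.
4. **Output:** $W_{ij}=K^2\sum_{l\in S_{t(j)}}F_{il}^2$, stored as one outer product per level.

**Lemma 6.** *Algorithm 2 runs in time $n(L+1)\cdot\mathrm{poly}(D)$ and always returns an envelope of width $L+1$. Its mass satisfies*
$$\mathbf EZ\le\nu\|F\|^2,\qquad\nu:=2D(L+1)K^2.$$

Combining the two algorithms gives our main result.

**Theorem 7.** *Let $f$ be admissible and doubling on $I$. Given any $U,V\in\mathbb R^{n\times d}$ such that $UV^\top$ has entries in $I$, one can compute a factored matrix $\Gamma$ of rank at most $k$ with*
$$\mathbf E\|f^\odot(UV^\top)-\Gamma\|_F^2\le(1+\varepsilon)\,\mathrm{OPT}_k+\delta\,\|f^\odot(UV^\top)\|_F^2$$
*in time*
$$\Big(n+\frac1\delta\Big)\cdot\mathrm{poly}\Big(d,k,\frac1\varepsilon,\log\frac n\delta\Big).$$
*The polynomial depends only on $f$ and $I$.*

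Sections A.3 and A.4 prove the lemma and the theorem. For $I=\mathbb R$, neither bound involves the norms or conditioning of $U$ and $V$. In nearly linear time, the guarantee is purely relative whenever $\mathrm{OPT}_k\ge\|F\|^2/n$. For $k=rm+1$, the term $\mathrm{OPT}_k$ is at most the error of Poly-TensorSketch with any coefficients.

The gain is in the joint dependence on $n$ and $\delta$. Our polynomial factors in $d$ and $k$ are larger than those of TensorSketch, and we make several passes over $U$ and $V$.

## 4. Lower Bounds

An *oblivious sketch* of dimension $m$ draws maps $\phi,\phi':\mathbb R^d\to\mathbb R^m$ independently of the data and outputs $\Gamma_{ij}=\langle\phi(u_i),\phi'(v_j)\rangle$. Tensor sketches with fixed coefficients and random features are of this kind. No such sketch can improve on time $n/\delta$.

**Proposition 8.** *Suppose $f(\rho)\ne f(0)$ for some $\rho\in[-1,1]$, and let $d\ge2m+3$. For every oblivious sketch of dimension $m$, there are $U,V$ with unit rows such that $\mathrm{OPT}_1=0$ and*
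$$\mathbf E\|F-\Gamma\|^2\ge\frac{(f(\rho)-f(0))^2}{4(m+1)}\,n^2=\Omega_f\big(\|F\|^2/m\big).$$

We next consider arbitrary algorithms. An algorithm has *accuracy $(\Delta,\delta)$* if, on every input with entries in $I$, its factored output of rank at most $k$ satisfies
$$\|F-\Gamma\|^2\le\Delta\,\mathrm{OPT}_k+\delta\|F\|^2$$
with probability at least $2/3$. By Markov's inequality, Theorem 7 with parameters $1$ and $\delta/3$ gives accuracy $(6,\delta)$.

We say that $f$ has a *kink* at an interior point $z$ of $I$ if it agrees just left and just right of $z$ with two $C^\infty$ functions whose Taylor series at $z$ differ.

**Theorem 9.** *Assume OVH, and fix $\Delta\ge1$ and $c>0$.*

*(a) If $f$ is not doubling, then for no constant $\delta<1$ is accuracy $(\Delta,\delta)$ achievable in time $n^{2-c}\,\mathrm{poly}(d)$, even for $k=1$.*

*(b) If $f$ has a kink and $\theta\in(1,2]$, then accuracy $(\Delta,n^{-\theta})$ is not achievable in time $n^{\theta-c}\,\mathrm{poly}(d,k)$.*

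*In (a), the reduction uses two numbers that depend only on $f$, $I$ and $n$, and OVH is assumed also against algorithms that receive them as advice.*

For the four non-doubling examples in Section 3.2, these numbers are explicit and have $O(\log n)$ bits, so no advice is needed. The proofs are in Sections A.5 and A.6. They use the low-rank-plus-sparse instances and the rescaling idea of Sarlos et al. (2023). Part (a) also uses Chebyshev gap amplification, as in Ahle et al. (2016).

Theorems 7 and 9(a) thus decide, for every admissible $f$, whether a multiplicative bound with data-independent constants is possible in nearly linear time. For continuous functions on $\mathbb R$ with finitely many polynomial pieces, they determine the whole trade-off. The table assumes $d,k,1/\varepsilon=n^{o(1)}$ and $n^{-2}\le\delta\le1/4$, and omits factors $n^{o(1)}$.

| Function | Example | Worst-case time for (1.2) |
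|---|---|---|
| Polynomial | $x^3$ | $n$ (explicit factorization) |
| Doubling, not a polynomial | leaky ReLU | $n+1/\delta$ |
| Not doubling | ReLU | $n^2$ |

## 5. Conclusion

We replaced the $n/\delta$ cost of sketching an element-wise matrix function by $n+1/\delta$, while competing with the best rank-$k$ approximation. Under OVH this trade-off is optimal, and doubling is exactly the condition under which an admissible function allows it. We have not optimized the polynomial factors in $d$, $k$ and $1/\varepsilon$, and we have not evaluated the method experimentally.

# Supplementary Material

## A. Proofs

### A.1 Proof of Proposition 3

If $Z=0$ then $F=0$ and we return $0$. Otherwise, condition on $\Gamma$ at the start of a round. Write $e=\|R\|^2$ and $P=QQ^\top$, and let $\Gamma^+$ be the updated matrix. We claim that
$$\mathbf E\|F-\Gamma^+\|^2\le(1+\eta)\mathrm{OPT}_k+3\eta e+\delta Z/4. \tag{A.1}$$
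If $e=0$ then $\Gamma^+=\Gamma=F$, so assume $e>0$.

**The accepted rows.** Since $R_{ij}^2\le2F_{ij}^2+2\Gamma_{ij}^2$, the matrix $W'$ is an envelope of $R$. Since $\|\Gamma\|^2\le2\|F\|^2+2e\le2Z+2e$, its mass satisfies
$$Z'=2Z+2k\|\Gamma\|^2\le6kZ+4ke.$$
A trial yields the accepted pair $(i,j)$ with probability $R_{ij}^2/Z'$. The number $B$ of acceptances is therefore binomial with parameters $T$ and $e/Z'$. Given $B$, the $a=\min(s,B)$ retained row indices $i_1,\dots,i_a$ are independent with law $p_i=\|R_i\|^2/e$.

Let $H\in\mathbb R^{n\times k}$ contain $k$ leading left singular vectors of $F$. For $a\ge1$, following Deshpande et al. (2006), put
$$M=H^\top\Gamma+\frac1a\sum_{t\le a}\frac{H_{i_t}^\top R_{i_t}}{p_{i_t}}.$$
The rows of $M$ lie in the range of $P$. Given $B$, we have $\mathbf EM=H^\top F$ and
$$\mathbf E\|M-H^\top F\|^2\le\frac1a\sum_{i:p_i>0}\frac{\|H_i\|^2\|R_i\|^2}{p_i}\le\frac{ke}a.$$
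Also $\|F-HM\|^2=\mathrm{OPT}_k+\|H^\top F-M\|^2$. By optimality of $[FP]_k$,
$$\mathbf E\big[\|F-[FP]_k\|^2\mid B\big]\le\mathrm{OPT}_k+\frac{2ke}{a+1}.$$
This also holds for $a=0$, because $\Gamma$ itself is a candidate with error $e$.

A binomial variable with parameters $T,p$ satisfies $\mathbf E\frac1{B+1}=\frac{1-(1-p)^{T+1}}{(T+1)p}$. Hence $\mathbf E\frac1{a+1}\le\frac1s+\frac{Z'}{Te}$, and
$$\begin{aligned}\mathbf E\|F-[FP]_k\|^2&\le\mathrm{OPT}_k+\Big(\frac{2k}s+\frac{8k^2}T\Big)e+\frac{12k^2Z}T\\&\le\mathrm{OPT}_k+\eta e+\delta Z/8.\end{aligned} \tag{A.2}$$

**The update.** Condition on $Q$. Put $\widetilde F=(\Gamma Q+Y)Q^\top$ and $E=\widetilde F-FP=(Y-RQ)Q^\top$. Both are zero if $\ell=0$. Otherwise $Y$ is unbiased for $RQ$, so
$$\mathbf E\|E\|^2\le\frac1b\sum_{j:\pi_j>0}\frac{\|R_{:j}\|^2\|Q_j\|^2}{\pi_j}\le\frac{\ell e}b\le\frac{\eta^2e}8. \tag{A.3}$$
Because $\Gamma^+=[\widetilde F]_k$,
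$$\|FP-\Gamma^+\|\le\|E\|+\|\widetilde F-[FP]_k\|\le2\|E\|+\|FP-[FP]_k\|.$$
Square this using $(x+y)^2\le(1+\eta)x^2+(1+1/\eta)y^2$, and apply (2.1):
$$\|F-\Gamma^+\|^2\le(1+\eta)\|F-[FP]_k\|^2+\frac8\eta\|E\|^2.$$
Together with (A.2) and (A.3), this proves (A.1).

**Iteration.** Initially $e=\|F\|^2\le Z$, and $3\eta\le3/8$. After $t=\lceil\log_2(2/\delta)\rceil$ rounds, the expected error is at most
$$\frac{1+\eta}{1-3\eta}\mathrm{OPT}_k+\frac{\delta Z}2+2^{-t}Z\le(1+\varepsilon)\mathrm{OPT}_k+\delta Z.$$

**Time.** Step (a) costs $O(n(w+k)+T(d+w+k))$. Reading the rows and columns costs $O(n(s+b)(d+k))$, and the linear algebra costs $O(nb(k+s))$. Substituting $s=O(k/\varepsilon)$, $b=O(k/\varepsilon^3)$ and $T=O(k^2/\varepsilon+k^2/\delta)$, and using $k\le n$, gives the stated bound. ∎

### A.2 Proof of Lemma 5

Assume $f\not\equiv0$, and translate so that $0\in I$ and $f(0)\ne0$. The symbol $\lesssim$ hides constants depending only on $f$ and $I$. Put $\alpha=\log_2\kappa$.

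Extend an interval $J$ repeatedly towards a point $x\in I$, each time by its current length, stopping at $x$. Each step multiplies the maximum of $|f|$ by at most $\kappa$. Therefore
$$|f(x)|\le\kappa\Big(1+\frac{\mathrm{dist}(x,J)}{|J|}\Big)^\alpha\max_J|f|. \tag{A.4}$$
In particular $f$ vanishes on no interval of positive length. By piecewise monotonicity it has finitely many zeros $z_1,\dots,z_h$. Taking one fixed $J$ in (A.4) gives
$$|f(x)|\lesssim(1+|x|)^\alpha. \tag{A.5}$$

**Tails.** Choose $R_0\ge1$ so that, for every $y\in I$ with $|y|>R_0$, the interval between $y/2$ and $3y/2$ lies in $I$ and $|f|$ is monotone on it. On one of its two halves, $|f|\le|f(y)|$. Applying (A.4) to that half gives
$$|f(x)|\lesssim(1+|x|/|y|)^\alpha|f(y)|\qquad(x\in I,\ |y|>R_0). \tag{A.6}$$
With $x=0$, this shows that $|f(y)|\gtrsim1$ for $|y|>R_0$.

**Zeros.** Choose disjoint compact intervals $N_a$, each a neighborhood of $z_a$ relative to $I$, such that $f$ is monotone on either side of $z_a$ within $N_a$. By continuity and the tail bound, $|f|\gtrsim1$ outside $\bigcup_aN_a$. For $y\in N_a\setminus\{z_a\}$, apply (A.4) to the interval between $z_a$ and $y$:
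$$|f(x)|\lesssim\Big(1+\frac{|x-z_a|}{|y-z_a|}\Big)^\alpha|f(y)|\qquad(x\in I). \tag{A.7}$$
With $x=0$, this gives
$$|y-z_a|^\alpha\lesssim|f(y)|\qquad(y\in N_a). \tag{A.8}$$
Local Hölder continuity and (A.5) give some $\beta\in(0,1]$ such that, for all $a$,
$$|f(x)|\lesssim|x-z_a|^\beta(1+|x-z_a|)^\alpha\qquad(x\in I). \tag{A.9}$$

Set $\mu=\lceil\alpha/\beta\rceil$ and $q=\max(1,1+(h-1)\mu)$. Let $x$ and $X$ be as in the lemma.

**Case 1: $X\not\subseteq\bigcup_aN_a$.** Then $\max_X|f|\gtrsim1$. Let $y\in X$ have the largest absolute value. The polynomial $p(t)=t$ gives $|x|\le\Lambda|y|$. Use (A.5) if $|y|\le R_0$ and (A.6) otherwise. Either way, $|f(x)|\lesssim\Lambda^\alpha\max_X|f|$.

**Case 2: $X\subseteq\bigcup_aN_a$.** Let $z_a$ be a zero nearest to $x$, and put
$$p(t)=(t-z_a)\prod_{b\ne a}(t-z_b)^\mu.$$
Let $y\in X$ maximize $|p|$. Since $|x-z_b|\ge|z_a-z_b|/2$ for $b\ne a$,
$$|x-z_a|\lesssim|p(x)|\le\Lambda|p(y)|.$$

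If $y\in N_a$, then $|x-z_a|\lesssim\Lambda|y-z_a|$. Either $y=z_a$, in which case $f(x)=0$, or (A.7) gives $|f(x)|\lesssim\Lambda^\alpha|f(y)|$.

If $y\in N_b$ with $b\ne a$, then $|x-z_a|\lesssim\Lambda|y-z_b|^\mu\lesssim\Lambda$. By (A.9), the inequality $\mu\beta\ge\alpha$ and (A.8),
$$|f(x)|\lesssim\Lambda^{\alpha+\beta}|y-z_b|^{\mu\beta}\lesssim\Lambda^{\alpha+1}|f(y)|.$$
This covers all cases. ∎

### A.3 Proof of Lemma 6

**Validity.** If $j$ is covered at level $t$, then $\psi_j=\sum_{l\in S_t}\lambda_l\psi_l$ with $\sum_l|\lambda_l|\le2D^2$. The set $S_t$ is non-empty because $\psi_j$ contains the constant monomial.

For fixed $i$ and a polynomial $p$ of degree at most $q$, the value $p(\langle u_i,v_l\rangle)$ is a linear function of $\psi_l$. Hence Lemma 5 applies with $x=\langle u_i,v_j\rangle$, $X=\{\langle u_i,v_l\rangle:l\in S_t\}$ and $\Lambda=2D^2$. It gives $F_{ij}^2\le K^2\sum_{l\in S_t}F_{il}^2$, so $W$ is an envelope.

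**Uncovered indices.** For every $J\subseteq[n]$, fix $B(J)\subseteq J$ indexing a maximum-volume basis of $\mathrm{span}\{\psi_l:l\in J\}$. By Cramer's rule, each $\psi_l$ with $l\in J$ has coefficients in $[-1,1]$ in this basis.

Suppose $j\notin B(J_t\cup\{j\})$. Then $\psi_j$ is a combination, with coefficients in $[-1,1]$, of at most $D$ vectors indexed by $J_t$. Each of these has coefficients in $[-2,2]$ in the basis indexed by $S_t$. So $j$ is covered at level $t$.

Let $g_t$ be the number of indices not covered at level $t$. The law of $J_t\cup\{j\}$ is the law of $J_t$ conditioned on containing $j$. Thus
$$\mathbf Eg_t\le\sum_j\Pr[j\in B(J_t\cup\{j\})]=2^t\sum_j\Pr[j\in B(J_t)]\le2^tD.$$

**Mass.** Let $n_t=|\{j:t(j)=t\}|$ and $m_t=\sum_{l\in J_t}\|F_{:l}\|^2$. Then
$$Z\le K^2\sum_{t=0}^Ln_tm_t,\qquad\mathbf Em_t=2^{-t}\|F\|^2.$$
For $t<L$ we have $n_t\le g_{t+1}$, and $g_{t+1}$ is independent of $m_t$. Hence $\mathbf E[n_tm_t]\le2D\|F\|^2$. For $t=L$, the same bound follows from $n_L\le n\le2^L$. Summing gives $\mathbf EZ\le\nu\|F\|^2$.

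**Time.** Each level needs one call to Theorem 1, $n$ linear systems of size at most $D$, and at most $nD$ entries of $F$. ∎

### A.4 Proof of Theorem 7

Run Algorithm 2, and then run Algorithm 1 on its output with $\delta/\nu$ in place of $\delta$. Apply Proposition 3 conditionally on the envelope, and then Lemma 6:
$$\mathbf E\|F-\Gamma\|^2\le(1+\varepsilon)\mathrm{OPT}_k+\frac\delta\nu\,\mathbf EZ\le(1+\varepsilon)\mathrm{OPT}_k+\delta\|F\|^2.$$
Since $q,\alpha,C_f$ depend only on $f$ and $I$, we have $D=\mathrm{poly}(d)$, $\nu=\mathrm{poly}(d)(L+1)$ and $w=L+1$. Adding the two running times completes the proof. ∎

### A.5 Proof of Proposition 8

Let $N=2(m+1)$ and $\gamma=f(\rho)-f(0)$. For $a,b\in[N]$, put $x_a=e_a$ and $y_b=\rho e_b+\sqrt{1-\rho^2}\,e_{N+1}$. Then
$$[f(\langle x_a,y_b\rangle)]_{a,b}=f(0)\mathbf 1\mathbf 1^\top+\gamma I_N.$$
For every realization of the sketch, the error matrix is $\gamma I_N$ minus a matrix of rank at most $m+1$. Its squared norm is at least $\gamma^2(m+1)$. Some pair $(a,b)$ therefore has expected squared error at least $\gamma^2/(4(m+1))$.

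Let every row of $U$ be $x_a$ and every row of $V$ be $y_b$. Then $F$ is constant, $\|F\|^2=O_f(n^2)$, and all $n^2$ entries have this error. ∎

### A.6 Proof of Theorem 9

Take an Orthogonal Vectors instance with $d_0=\lceil C\log N\rceil$. We may assume that no $b_j$ is zero. Call $i$ *special* if $a_i$ has an orthogonal partner. We report an orthogonal pair only after checking it, so it suffices to analyze instances with a special index.

**Isolation.** Keep each $a_i$ independently with probability $2^{-t}$, and replace the others by the all-ones vector. If there are $g\ge1$ special indices and $2^{-t}\in[\frac1{4g},\frac1{2g}]$, exactly one survives with probability
$$g2^{-t}(1-2^{-t})^{g-1}\ge1/8.$$
We try every $t\le\log_2(4N)$ a constant number of times. It thus suffices to treat an instance with a unique special index $i^*$.

**Recovery.** In both parts we construct $F=G+S+E$ such that

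- $G$ has a known factorization of rank at most $k-1$;
- $S\ne0$ is supported on row $i^*$;
- $\|E\|=o(\|S\|)$.

Then $\mathrm{OPT}_k\le\|E\|^2=o(\|S\|^2)$. Suppose we obtain a factored rank-$k$ matrix $\Gamma$ with $\|F-\Gamma\|\le(c_0+o(1))\|S\|$ for a constant $c_0<1$. Row $i^*$ of $\Gamma-G$ has norm at least $(1-c_0-o(1))\|S\|$, whereas $\|\Gamma-G\|\le3\|S\|$ for large $N$. So $i^*$ is among the $O(1)$ heaviest rows of $\Gamma-G$.

All row norms can be computed from the factors in time $N\,\mathrm{poly}(k)$. Checking the $\lceil\log N\rceil$ heaviest rows against every $b_j$ finds an orthogonal pair.

**Part (a).** Since $f$ is not doubling, there are a compact interval $J\subseteq I$ and $x\in I$ with
$$\mathrm{dist}(x,J)\le|J|,\qquad|f(x)|>N^2\max_J|f|.$$
Let $y$ be the midpoint of $J$, so that $|x-y|\le3|J|/2$. The numbers $x$ and $y$ are the advice.

Let $T_r$ be the Chebyshev polynomial of degree $r=\lceil\sqrt{2d_0}\rceil$, and put
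$$p(t)=\frac{T_r((d_0+1-t)/d_0)}{T_r(1+1/d_0)}.$$
The denominator is at least $1+r^2/d_0\ge3$. Hence $p(0)=1$ and $|p|\le1/3$ on $[1,d_0]$.

The matrix $A_{ij}=y+(x-y)\,p(\langle a_i,b_j\rangle)$ has an explicit factorization of inner dimension $d\le(d_0+1)^r=N^{o(1)}$. Its entries equal $x$ on orthogonal pairs and lie in $J$ elsewhere.

Let $F=f^\odot(A)$, $G=0$ and $k=1$, and let $S$ be the restriction of $F$ to the orthogonal pairs. Then $\|E\|\le N\max_J|f|\le\|S\|/N$. Accuracy $(\Delta,\delta)$ gives $\|F-\Gamma\|^2\le(\delta+o(1))\|S\|^2$, so recovery succeeds. Assuming without loss of generality that $c<1$, the total time is $N^{2-c+o(1)}$ for every $C$. This contradicts OVH.

**Part (b).** Assume without loss of generality that $c<\theta-1$. Let $f_-$ and $f_+$ be the smooth functions to the left and right of the kink $z$. Let $p$ be the first order at which their Taylor series differ. Choose a constant $\zeta>0$ and then an integer $r$ such that
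$$(2+(2p+1)\zeta)(1-c/\theta)<2,\qquad\zeta(r+1-p)>1. \tag{A.10}$$
Put $h=N^{-\zeta}$ and $A_{ij}=z+h(1-2\langle a_i,b_j\rangle)$. This matrix has inner dimension $d_0+1$, and its entries lie in $I$ for large $N$.

Let $F=f^\odot(A)$. Obtain $G$ by applying the degree-$r$ Taylor polynomial of $f_-$ at $z$ to the entries of $A$. It has an explicit factorization of rank at most $k-1=\mathrm{polylog}\,N$.

On non-orthogonal pairs, $A_{ij}\in[z-2d_0h,z)$, so
$$|F_{ij}-G_{ij}|=O((d_0h)^{r+1})=o(h^p/N).$$
On orthogonal pairs, $A_{ij}=z+h$ and $|F_{ij}-G_{ij}|=\Theta(h^p)$. Splitting $F-G$ between these two kinds of pairs gives $\|S\|=\Omega(h^p)$ and $\|E\|=o(h^p)$. Also $\|F\|^2=O(N^2)$.

Let $n$ be the least multiple of $N$ with $n^\theta\ge N^{2+(2p+1)\zeta}$. Repeat each row of the two factors of $A$ exactly $n/N$ times, and run the assumed algorithm. Repetition multiplies both $\|F\|^2$ and $\mathrm{OPT}_k$ by $(n/N)^2$.

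Average the rows of each output factor over the copies. This averages the output over blocks, which is an orthogonal projection that fixes the enlarged input. We obtain an $N\times N$ matrix $\Gamma$ of rank at most $k$ with
$$\|F-\Gamma\|^2\le\Delta\|E\|^2+n^{-\theta}\|F\|^2=o(h^{2p})=o(\|S\|^2).$$
Recovery therefore succeeds.

The total time is $n^{\theta-c}\,\mathrm{polylog}\,N$, where $n=O(N^{(2+(2p+1)\zeta)/\theta})$. By (A.10), this is $O(N^{2-c'})$ for some $c'>0$ independent of $C$, contradicting OVH. ∎
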